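# Overlap of Receptive Fields and the VC Dimension of Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Networks with $W$ parameters and one hidden layer of $k$ discrete local receptive field neurons can have Vapnik-Chervonenkis (VC) dimension of order $W\log k$. The constructions that show this use receptive fields that overlap heavily. We ask how much of this capacity remains when no input lies in more than $r$ receptive fields. For binary radial basis function (RBF) neurons, and for binary and ternary center-surround neurons, we show that the VC dimension is $\Theta(W\log 2r)$. This holds with absolute constants for all input dimensions $n\ge2$ and all $1\le r\le k$. In particular, unions of $k$ disjoint balls in $\mathbb R^n$ have VC dimension $\Theta(nk)$. For Gaussian RBF networks the dependence on overlap is doubly logarithmic. If the total weighted activity of the hidden layer never exceeds $A$, the fat-shattering dimension at scale $\gamma$ is $O(W\log\log(A/\gamma))$, with no further restriction on centers, widths, or inputs. This is tight for large $A/\gamma$ when $4\le n\le\ln(A/\gamma)\le k$. Consequently, Gaussian networks need output weights of size $\exp(k^{\Omega(1)})$ to reach capacity $W\log k$ with a fixed margin.

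# 1 Introduction

A neuron with a local receptive field responds only to stimuli from a bounded region. In a layer of such neurons one expects different units to look after different parts of the input domain, so that each stimulus concerns only a few of them. This is how the retina is organized, and it is one reason for using locally tuned units in artificial networks (Moody and Darken, 1989). Locality of the single neuron does not enforce this arrangement, however. Bounded receptive fields may still all lie on top of each other.

The distinction matters for the Vapnik-Chervonenkis (VC) dimension. Sakurai (1993) and Maass (1994) showed that the VC dimension of threshold networks can grow faster than the number of parameters. Schmitt (2002) carried this over to local receptive fields. For networks with $n$ inputs, $W$ parameters, and $k\le2^{n/2}$ discrete center-surround or radial basis function (RBF) neurons, he obtained the order $W\log k$. Csikós et al. (2019) proved that unions of $k$ halfspaces in $\mathbb R^n$ have VC dimension $\Omega(nk\log k)$ for all $n\ge4$. Since balls can imitate halfspaces on finite sets, this removes the restriction on $k$ in these dimensions. Neither construction controls how many receptive fields cover the same place. Does the superlinear capacity come from the number of neurons or from their overlap?

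We show that it comes from their overlap. If every point of $\mathbb R^n$ lies in at most $r\le k$ receptive fields, and $n\ge2$, then networks of discrete neurons have VC dimension
$$\Theta(W\log 2r).$$
Thus the capacity per parameter is determined by $r$ alone, up to an absolute constant factor. The main part of this result is the upper bound. It rests on a count of the ways in which balls of bounded overlap can intersect a finite set.

To our knowledge, the best previous upper bound was the unrestricted one, $O(W\log k)$, even for disjoint receptive fields. In computational geometry the overlap is called the ply. Miller et al. (1997) found separators of size $O(r^{1/n}k^{1-1/n})$ for such systems of balls, but these become small only when $k$ is exponential in $n$. Awasthi et al. (2024) and Li et al. (2026) bound the Rademacher complexity of rectified linear networks that have bounded weights and few active units on each admissible input. Our bound for discrete neurons needs neither a weight restriction nor a margin.

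We then consider Gaussian RBF networks. Since a Gaussian neuron is nowhere silent, we measure overlap by the largest total weighted activity $A$ of the hidden layer, and we compare it with a margin $\gamma$. The known VC dimension bound $O(W^2k^2)$ is due to Karpinski and Macintyre (1997). If the absolute values of the output weights sum to at most $V$, covering arguments of the kind used by Krzyżak et al. (1996) bound the fat-shattering dimension by $O(W\log(V/\gamma))$. Bartlett (1998) gives bounds for sigmoidal networks that are independent of $k$ but polynomial in $V/\gamma$. Belkin (2018) obtains a bound of order $\log^n(1/\gamma)$ for balls in a smooth kernel space on a bounded domain. We establish the bound
$$O(W\log\log(A/\gamma))$$
and show that the double logarithm cannot be removed. Here $A\le V$, and $A$ does not grow when well-separated parts are added to a network. Schmitt (2002) notes that VC dimension lower bounds pass to the fat-shattering dimension by scaling the output weights. Our result shows that for the order $W\log k$ the scaled weights must be exponential in a power of $k$.

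Section 2 contains the definitions. The upper bounds for discrete and continuous neurons are proved in Sections 3 and 4, and the matching lower bounds in Section 5. Section 6 discusses consequences and open questions.

# 2 Definitions

## 2.1 Networks and Their Overlap

We write $B(c,b)$ for the closed Euclidean ball with center $c$ and radius $b>0$. The neuron models are those of Schmitt (2002). A *discrete neuron* with center $c\in\mathbb R^n$ and radii $b>a>0$ computes
$$g(x)=\begin{cases}\alpha&\text{if }\|x-c\|<a,\\ 1&\text{if }a\le\|x-c\|\le b,\\ 0&\text{otherwise.}\end{cases}$$
The values $\alpha=1,0,-1$ give the *binary RBF neuron*, the *binary center-surround receptive field (CSRF) neuron*, and the *ternary CSRF neuron*, respectively. In each case the *receptive field* is the whole ball $B(c,b)$. A *Gaussian RBF neuron* with center $c$ and width $\sigma>0$ computes $g(x)=\exp(-\|x-c\|^2/\sigma^2)$.

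A network with $k$ hidden nodes computes
$$f(x)=w_0+w_1g_1(x)+\dots+w_kg_k(x).$$
It has $W=\Theta(nk)$ parameters, all of them adjustable.

**Definition 1.** *The* overlap *of a finite family of balls is the largest number of its members that share a point of $\mathbb R^n$. For any one of the three discrete neuron types, $\mathcal D(n,k,r)$ is the class of functions computed by networks with $n$ inputs and $k$ hidden nodes whose receptive fields have overlap at most $r$.*

**Definition 2.** *The* weighted overlap *of a Gaussian RBF network is $\sup_{x\in\mathbb R^n}\sum_{i=1}^k|w_i|g_i(x)$. The class $\mathcal G(n,k,A)$ consists of the functions computed by Gaussian RBF networks with $n$ inputs, $k$ hidden nodes, and weighted overlap at most $A$.*

## 2.2 VC Dimension and Related Dimensions

Let $\operatorname{sgn}(t)=1$ for $t\ge0$ and $\operatorname{sgn}(t)=0$ otherwise. A *dichotomy* of a finite set $X$ is a function $X\to\{0,1\}$.

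**Definition 3.** *Let $\mathcal F$ be a class of real functions on $\mathbb R^n$. Its* pseudo dimension *is the largest cardinality of a set $X$ for which there are thresholds $y_x$, $x\in X$, such that every dichotomy of $X$ has the form $x\mapsto\operatorname{sgn}(f(x)-y_x)$ with $f\in\mathcal F$. Requiring $y_x=0$ for all $x$ gives the* VC dimension*, and $X$ is then called* shattered*. Requiring instead that these functions satisfy $|f(x)-y_x|\ge\gamma$ on $X$ gives the* fat-shattering dimension $\operatorname{fat}_\gamma(\mathcal F)$.

## 2.3 Further Concepts and Notation

The symbols $\log$ and $\ln$ stand for the binary and the natural logarithm. All constants implied by $O$, $\Omega$, and $\Theta$ are absolute. The distance from a point $x$ to a ball $B$ is $d(x,B)$, and the *trace* of $B$ on $X$ is $B\cap X$.

We use two known counting results. First, balls in $\mathbb R^n$ have VC dimension $n+1$ (Dudley, 1979). By Sauer's lemma they have at most $(e(1+N/(n+1)))^{n+1}$ traces on $N$ points. Hence, if $U_1,\dots,U_k$ are fixed sets with $\sum_i|U_i|\le M$, the inequality of arithmetic and geometric means bounds the number of sequences $(B_1\cap U_1,\dots,B_k\cap U_k)$ by
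$$\bigl(e(1+M/(nk))\bigr)^{(n+1)k}.\tag{1}$$

Second, let $P_1,\dots,P_m$ be real polynomials of degree at most $d\ge1$ in $p$ variables. Then the vector $(\operatorname{sgn}P_1,\dots,\operatorname{sgn}P_m)$ takes at most
$$2\bigl(2ed(1+m/p)\bigr)^p\tag{2}$$
values (Warren, 1968; Anthony and Bartlett, 1999, Theorem 8.3).

We also use the elementary fact that, for $a\ge2$ and $\lambda\ge1$, the estimate $\lambda=O(\log(a\lambda))$ implies $\lambda=O(\log a)$.

# 3 Upper Bounds for Networks of Discrete Neurons

## 3.1 Geometric Preliminaries

Bounded overlap limits the number of large balls that come close to a point. It is essential for us that this limit does not depend on $n$.

**Lemma 1.** *Let $z\in\mathbb R^n$ and $t>0$. In a family of balls with overlap at most $r$, at most $11r$ members have radius at least $401rt$ and distance at most $t$ from $z$.*

*Proof.* Assume $z=0$ and $t=1$, and put $\kappa=401r$. At most $r$ of the balls in question contain the origin. Suppose that $10r$ of them do not. Shrinking each of these toward its point nearest to the origin gives a ball $B(c_i,\kappa)$ inside it with $\kappa<\|c_i\|\le\kappa+1$.

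Let $G$ be a standard normal vector in the span of the $c_i$, which has dimension at most $10r$. For each $i$, the event $G\cdot c_i\ge\|c_i\|$ has probability greater than $0.15$. By Markov's inequality, $\|G\|^2\le200r$ has probability at least $0.95$. So both hold with probability greater than $0.1$, and for some value of $G$ both hold for more than $r$ indices. For these indices,
$$\|2G-c_i\|^2\le800r-4\kappa+(\kappa+1)^2<\kappa^2.$$
Thus $2G$ lies in more than $r$ balls, a contradiction. $\square$

Next, a ball can be described approximately within a bounded region by $O(n)$ bits, however large the ball is.

**Lemma 2.** *For every integer $K\ge2$ there is a family $\mathcal S_K$ of $K^{O(n)}$ subsets of $B(0,K)$ with the following property. For every $z\in\mathbb R^n$, $t>0$, and ball $B$, some $S\in\mathcal S_K$ satisfies*
$$\{x\in B(z,Kt):d(x,B)\le2t\}\ \subseteq\ z+tS\ \subseteq\ \{x:d(x,B)\le7t\}.$$

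*Proof.* Assume $z=0$, $t=1$, and $B=B(c,b)$. Let $\psi_c(x)=\|x-c\|-\|c\|$, so that $|\psi_c|\le K$ on $B(0,K)$. If $\|c\|\ge K^2$ and $\|x\|\le K$, then
$$0\le\psi_c(x)+\frac{x\cdot c}{\|c\|}\le\frac{K^2}{2(\|c\|-K)}\le1.$$
Shortening such a $c$ to length $K^2$ therefore changes $\psi_c$ by at most 1 on $B(0,K)$. So does moving any $c$ by at most $1/2$.

Fix a set $\Gamma$ of at most $(4K^2+1)^n$ points that comes within $1/2$ of every point of $B(0,K^2)$. Then some $c'\in\Gamma$ has $|\psi_c-\psi_{c'}|\le2$ on $B(0,K)$. The set
$$S=\{x\in B(0,K):\psi_{c'}(x)\le j\},\qquad j=\lceil b-\|c\|+4\rceil,$$
satisfies both inclusions. For each $c'$, the integers $j$ give at most $2K+2$ different sets. $\square$

Receptive fields may have very different sizes, so we need to view a sample at all scales. We use a hierarchy of nets, a standard tool in proximity search (e.g., Krauthgamer and Lee, 2004).

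Let $X\subseteq\mathbb R^n$ have $m\ge1$ points. For all sufficiently small integers $s$ put $N_s=X$. Let $N_{s+1}$ be a maximal subset of $N_s$ whose pairwise distances exceed $2^{s+1}$. A pair $(z,s)$ with $z\in N_s$ is a *cell* of *level* $s$. Its *parent* is $(z',s+1)$, where $z'$ is a fixed nearest point to $z$ in $N_{s+1}$. By maximality, $\|z-z'\|\le2^{s+1}$.

Starting from $x\in X$ at a low level and following parents, we reach a cell $(\pi_s(x),s)$ at each level $s$. Summing the distances gives
$$\|x-\pi_s(x)\|<2^{s+1}.\tag{3}$$
For a cell $v=(z,s)$ let $X(v)=\{x\in X:\pi_s(x)=z\}$. We call $v$ *$K$-crowded* if $B(z,K2^s)$ contains a point of $N_s$ other than $z$.

**Lemma 3.** *For $K=2^h$ with an integer $h\ge1$, at most $2(h+1)m$ cells are $K$-crowded.*

*Proof.* For each $K$-crowded cell $(z,s)$ with $z\in N_{s+h+1}$, choose another point of $N_s$ within distance $K2^s$ of $z$. The points of $N_{s+h+1}$ are more than $2K2^s$ apart. Hence, for fixed $s$, the chosen points are distinct and lie outside $N_{s+h+1}$. Level $s$ therefore has at most $2(|N_s|-|N_{s+h+1}|)$ crowded cells. The sum over $s$ telescopes to at most $2(h+1)m$. $\square$

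## 3.2 Traces of Receptive Fields

Without a restriction on the overlap, (1) gives the estimate $(2k\lambda)^{O(nk)}$ for the number of ways in which $k$ balls can intersect $\lambda nk$ points. The following theorem replaces $k$ in the base by $r$.

**Theorem 4.** *Let $X\subseteq\mathbb R^n$ have $m=\lambda nk$ points, where $\lambda\ge1$. As $B_1,\dots,B_k$ range over all families of balls with overlap at most $r$, the number of multisets $\{B_1\cap X,\dots,B_k\cap X\}$ is at most $(2r\lambda)^{O(nk)}$.*

*Proof.* We describe the multiset in three steps. First, each ball receives a label that locates it roughly. This does not suffice, since a point may be close to balls at many different scales. In the second step we therefore record, at a few cells, which of the larger balls really meet them. After this, each point has few balls that might contain it, and the third step applies (1).

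Let $K=2^h$ be the least power of two with $K\ge2^{15}r$, and put $R=11r$.

*Step 1: Labels.* A ball whose trace has at most one point is labeled by this trace and needs no further description. For any other ball $B_i$, let $\Delta_i>0$ be the diameter of its trace, and define the integer $s_i$ by
$$K2^{s_i}/4<\Delta_i\le K2^{s_i}/2.$$
Choose $x,y\in B_i\cap X$ at distance $\Delta_i$ and put $z_i=\pi_{s_i}(x)$. By (3), every $x'\in B_i\cap X$ satisfies
$$\|\pi_{s_i}(x')-z_i\|\le\Delta_i+4\cdot2^{s_i}\le K2^{s_i}.\tag{4}$$
Moreover, $\pi_{s_i}(y)\ne z_i$ because $\Delta_i>4\cdot2^{s_i}$. So $(z_i,s_i)$ is $K$-crowded. Choose $S_i\in\mathcal S_K$ by Lemma 2 for $z=z_i$, $t=2^{s_i}$, and $B=B_i$. The label of $B_i$ is $(z_i,s_i,S_i)$.

By Lemmas 2 and 3 there are $J\le m(2r)^{O(n)}$ possible labels. Since $m/k\le2^n\lambda$, the number of multisets of $k$ labels is at most
$$\binom{J+k}{k}\le\bigl(e(1+J/k)\bigr)^k\le(2r\lambda)^{O(nk)}.\tag{5}$$
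Fix one such multiset and an ordering of it, and number the balls accordingly. From now on, indices refer only to balls whose traces have at least two points.

Say that $i$ *marks* the cell $(z,s)$ if $s=s_i$ and $z\in z_i+2^{s_i}S_i$. The marks depend only on the labels. For a cell $v$ of level $s$, define its *list*
$$L(v)=\{i:s_i\ge s\text{ and }B_i\cap X(v)\ne\emptyset\}.$$
The lists depend on the balls themselves.

**Claim (i).** *If $x\in B_i\cap X$, then $i$ marks $(\pi_{s_i}(x),s_i)$.*

This follows from (3), (4), and the first inclusion in Lemma 2.

**Claim (ii).** *Every cell has at most $R$ marks and a list of at most $R$ indices. The total number of marks is $T\le2(h+1)Rm$.*

Let $v=(z,s)$. If $i$ marks $v$ or belongs to $L(v)$, then $s_i\ge s$ and $d(z,B_i)\le7\cdot2^s$. The radius of $B_i$ is at least
$$\Delta_i/2>2^{12}r\,2^s>401r\cdot7\cdot2^s.$$
Lemma 1 with $t=7\cdot2^s$ gives the first statement. A cell marked by $i$ is either $(z_i,s_i)$ or another cell of the same level within distance $K2^{s_i}$ of it. In both cases it is $K$-crowded, so Lemma 3 gives the second statement.

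*Step 2: Checkpoints.* Put
$$Q=\lceil2(h+1)R^2\lambda\rceil,\qquad D=Q^2.$$
Suppose a cell has $\mu$ marks and its proper ancestors have $\nu$ marks in total. We give its marks the numbers $\nu+1,\dots,\nu+\mu$. Some residue modulo $D$ is received by at most $T/D$ marks. Take the least such residue, and call a cell a *checkpoint* if one of its marks has this residue.

The checkpoints depend only on the labels, and there are at most $T/D$ of them. Along a path of successive ancestors, the marks are numbered consecutively. Hence such a path carries fewer than $D$ marks if it contains no checkpoint.

For a cell $v$, let $v^*$ be the lowest checkpoint among its proper ancestors. Let $C(v)$ consist of $L(v^*)$ and all indices that mark $v$ or a cell strictly between $v$ and $v^*$. If $v^*$ does not exist, let $C(v)$ consist of all indices that mark $v$ or one of its ancestors.

**Claim (iii).** *Every cell satisfies $L(v)\subseteq C(v)$ and $|C(v)|\le3D$.*

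The size of $C(v)$ is at most $2R+D\le3D$. Let $i\in L(v)$ and $x\in B_i\cap X(v)$. If $v^*$ exists and its level is at most $s_i$, then $i\in L(v^*)$. Otherwise, the cell $(\pi_{s_i}(x),s_i)$ is one of those whose marks were put into $C(v)$, and Claim (i) applies. This proves the claim.

We now specify the lists of the checkpoints in order of decreasing level. When we reach $v$, the set $C(v)$ is already known. By Claims (ii) and (iii), there are then at most $(3D+1)^R$ choices for $L(v)$. Since $RT\le Qnk$, the total number of choices is at most
$$(3D+1)^{RT/D}\le(3Q^2+1)^{nk/Q}\le4^{nk}.\tag{6}$$

*Step 3: Traces.* All sets $C(v)$ are now determined. Take a level $s$ below all $s_i$ with $N_s=X$, and put
$$U_i=\{x\in X:i\in C((x,s))\}.$$
Claim (iii) gives $B_i\cap X\subseteq U_i$ and $\sum_i|U_i|\le3Dm$. By (1), at most $(e(1+3D\lambda))^{(n+1)k}$ sequences of traces remain possible. As $D\le(2r\lambda)^{O(1)}$, multiplying this number by (5) and (6) proves the theorem. $\square$

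## 3.3 Networks of Binary RBF and CSRF Neurons

**Theorem 5.** *For all $n,k,r\ge1$ and each discrete neuron type, the pseudo dimension of $\mathcal D(n,k,r)$, and hence its VC dimension, is $O(W\log2r)$.*

*Proof.* Fix a set $X$ of $m=\lambda nk$ points with $\lambda\ge1$, and thresholds $y_x$. By Theorem 4, the traces of the receptive fields can be chosen in $(2r\lambda)^{O(nk)}$ ways, up to a permutation of the hidden nodes.

These traces have total size at most $rm$. The center region $\{x:\|x-c\|<a\}$ of a neuron lies in its receptive field, and it has the same trace as some closed ball. So (1) with $M=rm$ leaves $(2r\lambda)^{O(nk)}$ choices for the traces of the center regions.

The outputs of all hidden nodes on $X$ are now fixed, and each $f(x)-y_x$ is an affine function of $w_0,\dots,w_k$. By (2), these functions give $(2\lambda)^{O(nk)}$ dichotomies. If all dichotomies of $X$ occur, we thus have $2^{\lambda nk}\le(2r\lambda)^{O(nk)}$, which implies $\lambda=O(\log2r)$. $\square$

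**Corollary 6.** *The class of unions of $k$ pairwise disjoint closed balls in $\mathbb R^n$ has VC dimension $\Theta(nk)$.*

*Proof.* The upper bound is Theorem 5 with $r=1$. For the lower bound, take $n+1$ points and finitely many balls that shatter them. Place $k$ copies of this configuration far apart. $\square$

# 4 Upper Bounds for Networks of Continuous Neurons

## 4.1 Coarse and Fine Descriptions of a Ball

For Gaussian neurons we need a coarse description of each ball that can be refined on demand.

**Lemma 7.** *Let $X\subseteq\mathbb R^n$ have $m\ge1$ points. There is a set of at most $20m$* names*, and for each name $\omega$ a set $Z(\omega)\subseteq X$ and families $\mathcal E(\omega,h)$, $h=1,2,\dots$, of $2^{O(nh)}$ subsets of $X$, such that every ball $B(c,\rho)$ has a name $\omega$ with the following properties:*

*(a) $X\cap B(c,\rho)\subseteq Z(\omega)\subseteq B(c,13\rho)$.*

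*(b) Whenever $\rho\le\rho'\le2^h\rho$, some $E\in\mathcal E(\omega,h)$ satisfies*
$$X\cap B(c,\rho')\subseteq E\subseteq B(c,(1+2^{7-h})\rho').$$

*Proof.* The *window* of a cell $v=(z,s)$ is the pair $(z,Y)$ with $Y=X\cap B(z,2^{s+2})$. If $v$ is not 8-crowded, then $Y=X(v)$ by (3). The sets $X(v)$ are nonempty, and any two are nested or disjoint, so there are at most $2m$ of them. Each determines $z$, which is its unique point that stays longest in the nets. Together with Lemma 3, this shows that there are at most $10m$ windows.

Given $B(c,\rho)$, let $x$ be a point of $X$ nearest to $c$, and put $s=\lceil\log\rho\rceil$ and $z=\pi_s(x)$. The name of the ball consists of the window $(z,Y)$ of $(z,s)$ and a bit telling whether $\|x-c\|\le\rho$. If so, let $Z(\omega)=Y$, and otherwise let $Z(\omega)=\emptyset$. Property (a) follows from (3) and $\rho\le2^s<2\rho$.

For (b), put $\emptyset$ and $\{z\}$ into $\mathcal E(\omega,h)$. We may then assume that $B(c,\rho')$ contains a point of $X$ other than $z$. In this case $\|x-c\|\le\rho'$, so $B(z,8\rho')$ contains both $B(c,\rho')$ and $Y$. Let $y$ be a point of $X\cap B(z,8\rho')$ farthest from $z$, and put $s'=\lceil\log\|y-z\|\rceil$.

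If $y\in Y$, the window determines $s'$. Otherwise $s'\le s+h+3$, while $\lceil\log\|y'-z\|\rceil\ge s+3$ for all $y'\in X\setminus Y$. So $s'$ is among the $h+1$ smallest distinct values of this expression on $X\setminus Y$. Altogether, the window and $h$ leave at most $h+2$ candidates for $s'$.

For each candidate $s'$ and each $S\in\mathcal S_{2^h}$, put $X\cap(z+2^{s'-h}S)$ into $\mathcal E(\omega,h)$. For the true value of $s'$ we have $X\cap B(c,\rho')\subseteq B(z,2^{s'})$ and $2^{s'}\le16\rho'$. Lemma 2 with $t=2^{s'-h}$ now gives (b), since $7t\le2^{7-h}\rho'$. $\square$

## 4.2 Networks of Gaussian RBF Neurons

**Theorem 8.** *For all $n,k\ge1$ and $A\ge4\gamma>0$,*
$$\operatorname{fat}_\gamma(\mathcal G(n,k,A))=O\bigl(W\log\log(A/\gamma)\bigr).$$

*Proof.* Near its center, each Gaussian is replaced by a polynomial of degree $O(\log A)$. Counting sign patterns, as in Goldberg and Jerrum (1995), costs only the logarithm of this degree. The tails cannot be discarded, since many small tails may add up. We replace them by a few randomly chosen balls, in the spirit of Maurey's sampling method (Pisier, 1981).

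By scaling, assume $\gamma=1$. Since the classes increase with $A$, assume also $A\ge100$. Put
$$L=\lceil4\ln A\rceil,\qquad\delta=A^{-2}.$$
Let $X$, with thresholds $y_x$, be a set as in the definition of $\operatorname{fat}_1$, and suppose that $|X|=m=\lambda nk$ with $\lambda\ge1$. Consider $f\in\mathcal G(n,k,A)$ and write $a_i(x)=|w_i|g_i(x)$. Evaluating at $c_i$ shows that $|w_i|\le A$. Let $\omega_i$ be the name of $B(c_i,\sigma_i\sqrt L)$ from Lemma 7, and let $Z_i=Z(\omega_i)$.

*The central parts.* Let $P(t)=\sum_{j<N}(-t)^j/j!$ with $N=1300L$. For $x\in Z_i$, the number $t=\|x-c_i\|^2/\sigma_i^2$ is at most $169L$. Hence
$$|P(t)-e^{-t}|\le(et/N)^N\le e^{-N}\le e^{-L}e^{-t}.\tag{7}$$

*The tails.* Choose $u_1,\dots,u_k$ independently and uniformly from $(0,\delta)$. Call $i$ *selected* if $u_i<|w_i|e^{-L}$. This happens with probability at most $1/A$. If $i$ is not selected, put $h_i=0$ and $E_i=\emptyset$. Otherwise put
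$$\ell_i=\ln(|w_i|/u_i)>L,\qquad h_i=\lceil\log(384A^2\ell_i)\rceil,$$
and let $E_i$ be the first set in $\mathcal E(\omega_i,h_i)$, in some fixed order, that satisfies Lemma 7(b) for $\rho'=\sigma_i\sqrt{\ell_i}$. The choice of $h_i$ ensures that $\sqrt{\ell_i/L}\le2^{h_i}$ and $(1+2^{7-h_i})^2\ell_i\le\ell_i+\delta$.

For $x\in X\setminus Z_i$ we have $a_i(x)\le|w_i|e^{-L}<\delta$, and
$$u_i<a_i(x)\ \Longrightarrow\ x\in E_i\ \Longrightarrow\ u_i\le e^\delta a_i(x).$$
Consequently,
$$a_i(x)\le\delta\Pr[x\in E_i]\le e^\delta a_i(x).\tag{8}$$

Write $w_i=\varepsilon_i|w_i|$ with $\varepsilon_i=\pm1$, and define on $X$
$$\tilde f(x)=w_0+\sum_{i:\,x\in Z_i}w_iP\!\left(\frac{\|x-c_i\|^2}{\sigma_i^2}\right)+\delta\sum_{i:\,x\in E_i\setminus Z_i}\varepsilon_i.\tag{9}$$

**Claim.** *For some outcome, $\sum_ih_i\le k$ and $|\tilde f(x)-f(x)|<1$ for all but at most $m/10$ points $x\in X$.*

By (7) and (8), the mean of $\tilde f(x)$ differs from $f(x)$ by at most $(e^{-L}+e^\delta-1)A\le3/A$. By independence and (8), its variance is at most $\delta e^\delta A\le2/A$. So the mean square error is at most $3/A\le0.03$. By Markov's inequality, the second condition fails with probability at most $0.3$.

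Given that $i$ is selected, $\ell_i-L$ is exponentially distributed with mean 1. Jensen's inequality and $L+1\le A$ give
$$\mathbb E\,h_i\le A^{-1}\log(768A^3)<1/2.$$
Thus the first condition fails with probability less than $1/2$, and the claim follows.

It remains to count the dichotomies $\operatorname{sgn}(\tilde f(x)-y_x)$ arising from functions (9) with $\sum_ih_i\le k$. Up to a permutation of the hidden nodes, the names can be chosen in at most
$$\binom{20m+k}{k}\le(2\lambda)^{O(nk)}$$
ways. There are $2^k$ choices for the $\varepsilon_i$, at most $4^k$ for the $h_i$, and then $2^{O(nk)}$ for the $E_i$. Once these are fixed, each $\tilde f(x)-y_x$ is a polynomial of degree at most $3N$ in the $(n+2)k+1$ variables given by $w_0$, $w_i$, $c_i$, and $\sigma_i^{-2}$. By (2), there are $(2L\lambda)^{O(nk)}$ dichotomies in all.

By the claim, every dichotomy of $X$ differs from one of these in at most $m/10$ points. Since $\sum_{j\le m/10}\binom mj\le2^{m/2}$, we obtain $2^{\lambda nk/2}\le(2L\lambda)^{O(nk)}$. Hence $\lambda=O(\log L)=O(\log\log A)$. $\square$

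Two special cases can be stated without reference to overlap.

**Corollary 9.** *Consider Gaussian RBF networks with $W$ parameters and arbitrary centers and widths.*

*(a) Those with $\sum_{i=1}^k|w_i|\le V$ have fat-shattering dimension $O(W\log\log(V/\gamma))$ for $\gamma\le V/4$. In particular, fat-shattering dimension $\Omega(W\log k)$ requires $V/\gamma\ge\exp(k^{\Omega(1)})$.*

*(b) Those with $w_0=0$, nonnegative output weights, and values in $[0,1]$ have fat-shattering dimension $O(W\log\log(1/\gamma))$ for $\gamma\le1/4$.*

*Proof.* The weighted overlap is at most $V$ in (a) and at most 1 in (b). $\square$

A network of $k$ difference-of-Gaussians neurons is a Gaussian RBF network with $2k$ hidden nodes. Theorem 8 therefore applies to it, with the weighted overlap measured in that representation.

# 5 Lower Bounds

## 5.1 A Switching Construction

Our lower bounds use a form of the dyadic rectangle construction of Pach and Tardos (2013). It was adapted to shattering and to higher dimensions by Kupavskii et al. (2016) and Csikós et al. (2019). We give the details because we need a version for the plane and a version with controlled precision.

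Fix $q\ge1$. A *site* is a pair $(u,v)$ of binary strings with $|u|+|v|=q-1$. There are $q2^{q-1}$ sites. A pair of strings $(\xi,\eta)$ *extends* $(u,v)$ if $u$ is a prefix of $\xi$ and $v$ is a prefix of $\eta$. We represent a string $u$ by the number
$$a(u)=1+\sum_iu_i4^{-i}\in[1,4/3).$$

**Lemma 10.** *For every dichotomy $\beta$ of the sites there is a set $P_\beta=\{(\xi,\eta(\xi)):\xi\in\{0,1\}^q\}$, with $\eta(\xi)\in\{0,1\}^q$, such that for every site $(u,v)$, exactly two members extend $(u,v)$ and exactly $1-\beta(u,v)$ members extend $(u0,v0)$.*

*Proof.* Given $\xi$, define successively, with addition modulo 2,
$$\eta_j=\xi_{q+1-j}\oplus\beta(\xi_1\cdots\xi_{q-j},\ \eta_1\cdots\eta_{j-1}),\qquad j=1,\dots,q.$$
Each step is a bijection $(ub,v)\mapsto(u,vb')$, where $b'=b\oplus\beta(u,v)$. By induction on $j$, every pair of strings of total length $q$ is extended by exactly one member of $P_\beta$. For a site $(u,v)$, apply this to $(u0,v)$ and $(u1,v)$. The member extending $(u0,v)$ continues $v$ with the bit $\beta(u,v)$. $\square$

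## 5.2 Networks of Discrete Neurons

**Theorem 11.** *Let $n\ge2$, $q\ge1$, and $2^{q+1}\le r\le k$. For each discrete neuron type, $\mathcal D(n,k,r)$ has VC dimension at least $\lfloor n/2\rfloor qk/8$.*

*Proof.* We build a module of $2^{q+1}$ neurons and then take distant copies of it.

For a site $(u,v)$ put
$$\phi(\xi,\eta)=4^{|u|}a(\xi)+\tfrac12\,4^{|v|}a(\eta),\qquad\theta=\phi(u,v)+\tfrac18,\qquad x_{u,v}=\theta^{-1}\bigl(4^{|u|},\tfrac12\,4^{|v|}\bigr).$$
The bits of $\xi$ and $\eta$ enter $\phi$ with distinct powers of two. Let $(u',v')$ be the prefixes of $(\xi,\eta)\in P_\beta$ of lengths $|u|$ and $|v|$. Then $\phi(u',v')-\phi(u,v)$ is a multiple of $1/2$, and it vanishes only if $(u',v')=(u,v)$. Further, $\phi(\xi,\eta)-\phi(u',v')$ lies in $[0,1/2)$, and it is less than $1/8$ exactly if both next bits are 0.

It follows that $x_{u,v}$ lies in the halfplane $\{x:(a(\xi),a(\eta))\cdot x<1\}$ exactly if $\phi(u',v')<\phi(u,v)$ or $(\xi,\eta)$ extends $(u0,v0)$. By Lemma 10, the number of members of $P_\beta$ of the first kind does not depend on $\beta$. Give weight 1 to the halfplanes of $P_\beta$, and weight $-1$ to those belonging to the constant dichotomy 1. The weighted sum at $x_{u,v}$ is then $1-\beta(u,v)$.

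In $\mathbb R^n$, put a copy of these points into each of $\lfloor n/2\rfloor$ disjoint pairs of coordinates, with zeros elsewhere. Each copy has its own dichotomy $\beta$. For each $\xi$, concatenate the normal vectors of the copies. In this way $2^{q+1}$ weighted halfspaces produce any prescribed values in $\{0,1\}$ on $\lfloor n/2\rfloor q2^{q-1}$ points.

On this finite set, each halfspace can be replaced by a ball whose center is not in the set. With a small center radius, each of the three neuron types computes the indicator function of this ball on the set.

Only finitely many balls are needed for all dichotomies together. So we can place $\lfloor k/2^{q+1}\rfloor\ge k/2^{q+2}$ copies of the module, points and balls included, in disjoint regions. Unused nodes get weight 0 and remote disjoint receptive fields. The overlap is at most $2^{q+1}\le r$, and with $w_0=-1/2$ the union of the copies is shattered. $\square$

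**Corollary 12.** *For $n\ge2$, $1\le r\le k$, and each discrete neuron type, the VC dimension and the pseudo dimension of $\mathcal D(n,k,r)$ are $\Theta(W\log2r)$.*

*Proof.* Theorem 5 gives the upper bound. For $r\ge4$, use Theorem 11 with $q=\lfloor\log r\rfloor-1$. For $r\le3$, use the construction of Corollary 6, with the centers chosen outside the shattered set. $\square$

For $n=1$ the network function is constant on each of at most $4k+1$ intervals, so the VC dimension is $\Theta(k)$ for every $r$.

## 5.3 Networks of Gaussian RBF Neurons

**Theorem 13.** *Let $n\ge4$, $q\ge1$, $2^q\le k$, and $240\cdot32^q\sqrt n\le\ln(A/\gamma)$. Then*
$$\operatorname{fat}_\gamma(\mathcal G(n,k,A))\ge\lfloor n/4\rfloor qk/4.$$
*Nonnegative output weights and widths equal to 1 suffice.*

*Proof.* For a site $(u,v)$ and strings $\xi,\eta$ of length $q$, consider
$$\Phi=16^{|u|}(a(\xi)-a(u))^2+16^{|v|}(a(\eta)-a(v))^2.$$
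The number $4^{|u|}|a(\xi)-a(u)|$ is at most $1/12$ if $u0$ is a prefix of $\xi$, and at least $1/4$ otherwise. Hence $\Phi\le1/72$ if $(\xi,\eta)$ extends $(u0,v0)$, and $\Phi\ge1/16$ otherwise. Define
$$\begin{aligned}
p&=\bigl(a(\xi),\,a(\xi)^2,\,a(\eta),\,a(\eta)^2\bigr),\\
\theta&=16^{|u|}a(u)^2+16^{|v|}a(v)^2-1/32,\\
x_{u,v}&=\theta^{-1}\bigl(2\cdot16^{|u|}a(u),\,-16^{|u|},\,2\cdot16^{|v|}a(v),\,-16^{|v|}\bigr).
\end{aligned}$$
Then $\|p\|^2\le10$, $\|x_{u,v}\|^2\le10$, $0<\theta\le16^q/4$, and $p\cdot x_{u,v}=1-(\Phi-1/32)/\theta$. With $\mu=16^{-q-1}$ we obtain
$$p\cdot x_{u,v}\ \begin{cases}\ge1+\mu&\text{if }(\xi,\eta)\text{ extends }(u0,v0),\\ \le1-\mu&\text{otherwise.}\end{cases}\tag{10}$$

Put copies of the points $x_{u,v}$ into $d=\lfloor n/4\rfloor$ disjoint blocks of coordinates, each block with its own dichotomy $\beta$. Concatenating the vectors $p$ for the members of the sets $P_\beta$ gives $2^q$ vectors $p_\xi$ with $\|p_\xi\|^2\le10d$. Let
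$$\kappa=\sqrt{q/\mu},\qquad M=10\kappa^2\sqrt d,\qquad w=A2^{-q-1}.$$
Replace each point $x$ by $x'=\kappa d^{1/4}x$. The module has centers $c_\xi=\kappa d^{-1/4}p_\xi$, widths 1, and output weights $w\exp(\|c_\xi\|^2-M)$. Both $\|x'\|^2$ and $\|c_\xi\|^2$ are at most $M$, so each weight is at most $w$. The output at $x'$ is
$$y\sum_\xi\exp\bigl(2\kappa^2(p_\xi\cdot x-1)\bigr),\qquad\text{where }y=w\,e^{2\kappa^2-M-\|x'\|^2}\ge we^{-2M}.$$
The number $y$ does not depend on the dichotomy. By (10) and Lemma 10, the output is at least $e^{2q}y\ge7y$ if $\beta(u,v)=0$, and at most $2^qe^{-2q}y\le y$ if $\beta(u,v)=1$.

Take $\lfloor k/2^q\rfloor$ translates of the module, and give weight 0 to unused nodes. Place the translates so far apart that, at any point of $\mathbb R^n$, all modules except the nearest contribute at most $we^{-2M}$ in total. The weighted overlap is then at most $2^qw+w\le A$. The threshold $4y$ at $x'$ gives a margin of at least
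$$2we^{-2M}\ge Ae^{-3M}\ge\gamma,$$
since $3M=480\,q\,16^q\sqrt d\le240\cdot32^q\sqrt n$. The number of points is $\lfloor k/2^q\rfloor dq2^{q-1}\ge dqk/4$. $\square$

**Corollary 14.** *If $4\le n\le\ln(A/\gamma)\le k$ and $A/\gamma$ exceeds an absolute constant, then*
$$\operatorname{fat}_\gamma(\mathcal G(n,k,A))=\Theta\bigl(W\log\log(A/\gamma)\bigr).$$

*Proof.* Combine Theorem 8 with Theorem 13 for $q=\bigl\lfloor\frac15\log\bigl(\sqrt{\ln(A/\gamma)}/240\bigr)\bigr\rfloor$. $\square$

# 6 Conclusions

We have determined how the VC dimension of networks of discrete local receptive field neurons depends on overlap. Each parameter contributes on the order of $\log2r$, whatever the size of the network. The bound $\Theta(W\log k)$ is the extreme case $r=k$, while a layer of bounded overlap has linear VC dimension. By the standard characterization of sample complexity (Anthony and Bartlett, 1999), agnostic learning of these classifiers to accuracy $\epsilon$ with confidence $1-\delta$ takes $\Theta((W\log2r+\log(1/\delta))/\epsilon^2)$ examples for small $\epsilon$ and $\delta$.

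It is essential that the overlap be bounded on the whole input space. By (10) and Lemma 10, each point of the module in Section 5.3 lies in at most one of the halfspaces $\{x:p_\xi\cdot x>1\}$. Replacing these by balls gives networks that shatter $\Omega(W\log k)$ points although no sample point lies in two receptive fields. Sparse activity on the data alone therefore does not reduce the order of the VC dimension.

For Gaussian networks, the capacity per parameter at a given margin grows at most doubly logarithmically in the weighted overlap. We have not determined its exact order outside the range of Corollary 14. In particular, the gap between $W\log k$ and $W^2k^2$ for the VC dimension remains. Theorem 8 does show that a construction exceeding the order $W\log k$ must have $\ln(A/\gamma)$ superpolynomial in $k$.

Finally, Lemmas 1 and 2 rely on Euclidean geometry. It would be interesting to know for which other shapes of receptive fields the overlap controls the VC dimension with constants independent of the number of inputs.
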